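# Provable Acceleration Without Adaptive Smoothness: Softmax Models and Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent in the $\ell_\infty$ or spectral norm minimizes an $L$-smooth convex loss over a ball of radius $R$ at the rate $LR^2/T$. The published accelerated guarantees for adaptive optimizers replace $L$ by the adaptive smoothness, which is at least half the vocabulary size even for the softmax unigram model. We determine what acceleration in these norms actually requires. If the loss is also smooth of order $s$ with constant $M$, a single first-order algorithm reaches error $LR^2/T^2+MR^s/T^{s-1}$, simultaneously for every $s\ge2$, up to a factor $T^{o(1)}$ and logarithms of the dimension. Matching lower bounds settle the deterministic minimax rate at every order. For softmax cross-entropy with arbitrary linear features, we remove the extra factors. An AdamW-like update with checkpoint averaging reaches error $\varepsilon$ in $O(R/\sqrt\varepsilon+R\log^2(2R))$ queries, for any vocabulary size and class distribution, and the leading term is optimal.

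## 1. Introduction

The optimizers used to pretrain language models are not Euclidean. Adam and sign descent are tied to the $\ell_\infty$ norm, while Shampoo and Muon are tied to the spectral norm. Steepest descent in these norms has a dimension-free $1/T$ rate [20]. Under $\ell_\infty$ smoothness alone, no method improves on this rate by more than a logarithm [8].

Faster rates are available under *adaptive smoothness*. In the diagonal case, this is the least trace $\mathcal L$ of one diagonal matrix that dominates every Hessian. Adaptive methods with momentum converge at the rate $\tilde O(\mathcal LR^2/T^2)$ [7, 21], and Xie et al. [21] identify acceleration as a benefit of this stronger assumption.

Yadav et al. [22] showed that the assumption does not fit language modelling. Their softmax unigram model on $d$ tokens has $\ell_\infty$ smoothness $1$ but adaptive smoothness at least $d/2$. They ask for a better notion, and for a theory that covers softmax linear models. Their example raises a basic question: can such losses be minimized with both the dimension dependence of sign descent and the speed of Nesterov's method?

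We show that they can, as an instance of a general law. Up to subpolynomial factors, the first-order rate in these norms is Nesterov's rate plus the rate of methods that may query derivatives of any order.

| Method | Oracle | Error after $T$ queries |
|---|---|---|
| Steepest descent [20] | first order | $LR^2/T$ |
| Accelerated adaptive methods [7, 21] | first order | $\tilde O(\mathcal LR^2/T^2)$, where $\mathcal L$ can be of order $dL$ |
| Tensor methods [4] | order $\lceil s\rceil-1$ | $MR^s/T^{s-1}$ |
| Theorem 4.1 | first order | $T^{o(1)}\operatorname{polylog}(d)\,(LR^2/T^2+MR^s/T^{s-1})$ |

High orders matter here. For softmax losses, $L$ and $M$ are constants. The case $s=3$, a Lipschitz Hessian, then gives about $R^{3/2}/\sqrt\varepsilon$ queries, and the optimal $R/\sqrt\varepsilon$ is approached only as $s\to\infty$. For $s>3$, the total variation of the Hessian along a run can be far larger than $L$, so we cannot simply bound it. Our algorithms instead make the decrease of the loss pay for any new curvature that they meet.

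The paper makes three contributions:

1. We determine the deterministic first-order minimax rate in $\ell_\infty$ and spectral geometry at every order of smoothness, up to $T^{o(1)}$ (Theorems 4.1 and 4.2).
2. For all softmax linear models, we give a simple method whose leading term is optimal up to an absolute constant (Theorem 3.1).
3. We obtain acceleration for all quasi-self-concordant losses, and nearly $1/\varepsilon$ queries for the maximum of highly smooth convex losses (Theorem 4.1 and Corollary 4.2).

## 2. Background and Preliminaries

**Notations.** Parameters lie in $E=\prod_b\mathbb R^{d_b\times d_b'}$, with the Frobenius inner product and the norm $\|x\|=\max_b\|x^b\|_{\rm op}$. The dual norm is $\|\cdot\|_\star$, and $n=\sum_b(d_b+d_b')$. Scalar blocks give $\ell_\infty$. One block per row of the output matrix gives the geometry of Logit Adam [22], and one block per layer gives that of Muon. We speak of a *vector geometry* when every $d_b'=1$. The softmax is $\sigma$, and $|\cdot|$ is the Euclidean norm.

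Throughout, $f:E\to\mathbb R$ is convex and satisfies $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$. The point $x_\star$ minimizes $f$ over the ball $\|x\|\le R$, and $f^\star=f(x_\star)$. A *query* returns $f(x)$ and $\nabla f(x)$. Our algorithms start from a minimizer $x_{\rm init}$ of $\langle\nabla f(0),\cdot\rangle$ over the ball. By smoothness and convexity, $f(x_{\rm init})-f^\star\le LR^2/2$.

**Curvature and test sequences.** For a convex $h$ and a symmetric, finitely supported random vector $W$, define
$$S_h(x,W)=\mathbb E\,h(x+W)-h(x)\ge0 .$$
We call $u_1,\dots,u_K\in E$ a *test sequence* if $\sum_tu_tu_t^\top\preceq I$ and $\sum_tu_t^\top u_t\preceq I$ in every block. Such a sequence satisfies
$$\sum_t\langle\alpha,u_t\rangle^2\le\|\alpha\|_\star^2\quad\text{for all }\alpha\in E.\tag{1}$$
Let $\xi_t$ be independent uniform signs, which appear only in the analysis, and let $U=\sum_t\xi_tu_t$. The matrix Rademacher inequality [19] gives the first bound below, and the second follows from it:
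$$\mathbb Ee^{\theta\|U\|}\le ne^{\theta^2/2}\quad(\theta>0),\qquad(\mathbb E\|U\|^s)^{1/s}\le2\sqrt{s+\log n}\quad(s\ge1).\tag{2}$$

**Adaptive steps with weight decay.** In round $t$, a *learner* sees a hint $\hat g_t$, picks $z_t$ with $\|z_t\|\le1$, and then sees $g_t$. Write $e_t=g_t-\hat g_t$. In a vector geometry we use the following rule in each block, with $0/0=0$:
$$z_t=-\frac{\mu_t}{\max\{|\mu_t|,\nu_{t-1}\}},\qquad\mu_t=\hat g_t+\sum_{r<t}g_r,\qquad\nu_t^2=\sum_{r\le t}|e_r|^2.\tag{3}$$
This is a clipped ratio of a first moment to the square root of a second moment, as in Adam.

**Lemma 2.1** *After $K$ rounds there is a test sequence, depending on the whole run, such that*
$$\max_{\|z\|\le1}\sum_t\langle g_t,z_t-z\rangle\le\delta+C\sum_t\langle e_t,u_t\rangle$$
*in each of the following cases.*

*(a) The geometry is a vector geometry and the learner is (3). Then $C=7/2$ and $\delta=0$.*

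*(b) The geometry is arbitrary, $\sum_t\|e_t\|_\star\le\mathcal E$ for a known $\mathcal E$, and the learner is that of Appendix A.2. Then $C=5+2\log(nK)$ and $\delta=3\mathcal E/K$.*

Fix $0<\tau\le1/2$. A *step* on a differentiable convex function $h_t$, from a point $c_t$ of the ball, is the round
$$\hat g_t=\nabla h_t(c_t),\qquad y_t=(1-\tau)c_t+\tau Rz_t,\qquad g_t=\nabla h_t(y_t).\tag{4}$$
Its learning rate is $\tau R$ and its weight decay is $1/R$.

**Lemma 2.2** *Consider $K$ steps that share a learner from Lemma 2.1, with arbitrary $h_t$ and $c_t$. For some test sequence,*
$$\tau\sum_t\big(h_t(c_t)-h_t(x_\star)\big)\le\sum_t\big(h_t(c_t)-h_t(y_t)\big)+\tau R\delta+\sum_tS_{h_t}(c_t,\,2C\tau R\,\xi_tu_t).$$

The last sum plays the role of adaptive smoothness, but it involves only the points that the algorithm visits. The rest of the paper is about keeping it small.

## 3. Softmax Models

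This section works in a vector geometry. A *softmax model* has context weights $\omega_i\ge0$ that sum to one, target distributions $P_i$, and loss
$$f(x)=\sum_i\omega_i\,\mathrm{KL}\big(P_i\,\|\,\sigma(A_ix+b_i)\big),\qquad\|A_ix\|_\infty\le\|x\|\ \text{ for all }x.\tag{5}$$
It is $1$-smooth [22, Lemma 3.1]. The unigram model has one context and $A_1=I$. The linear bigram model with embeddings of length at most one has this form in the geometry of Logit Adam.

Let $q_x(i,k)=\omega_i\,\sigma(A_ix+b_i)_k$ be the predicted joint distribution of context and class.

**Lemma 3.1** *For any points $x_0,\dots,x_{K-1}$, any test sequence and any $0<\rho\le1$,*
$$\sum_{t=1}^KS_f(x_{t-1},\rho\xi_tu_t)\le\rho^2\Lambda,\qquad\text{where }\ \Lambda=\sum_{i,k}\max_{t<K}q_{x_t}(i,k).$$

In the unigram model, $\Lambda$ is the trace of a diagonal matrix that dominates all Hessians along the path. For a general path it can be close to $\min\{K,d\}$. One averaging operation per step prevents this. Let $t^-$ denote $t$ with its lowest nonzero binary digit cleared.

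**Algorithm 1 (one phase).** The inputs are a point $x_0$ of the ball and a power of two $N\ge2$. Start a fresh learner (3) and set $\tau=1/N$. For $t=1,\dots,8N$:

1. Take the step (4) on $f$ from $x_{t-1}$, obtaining $y_t$.
2. Let $x'$ be whichever of $y_t$ and $x_{t-1}$ has smaller loss.
3. Let $x_t$ be whichever of $x'$ and $(x'+x_{t^-})/2$ has smaller loss.

Each iteration uses two new queries.

**Lemma 3.2** *If a phase lowers the loss by $m$, its iterates satisfy $\Lambda\le2+4m\log_2^2(8N)$.*

Combining the two lemmas with Lemma 2.2 gives acceleration with no dependence on the vocabulary.

**Theorem 3.1** *Let $R\ge1$. On every softmax model, phases of Algorithm 1 reach $f(x)-f^\star\le\varepsilon$ within*
$$O\big(R/\sqrt\varepsilon+R\log^2(2R)\big)$$
*queries, with an absolute constant. Conversely, for $T\ge R$, every deterministic algorithm making $T$ queries has error at least $R^2/(160T^2)$ on some softmax model in $\ell_\infty$ geometry.*

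Consider the linear bigram model with $d$ classes and rows of length at most $R$. Steepest descent guarantees $O(R^2/T)$ and Euclidean acceleration guarantees $O(dR^2/T^2)$. After the initial $O(R\log^2(2R))$ queries, Theorem 3.1 gives $O(R^2/T^2)$, however imbalanced the classes are.

## 4. Extending to Every Order of Smoothness

Section 3 relies on the predicted distribution $q_x$, which a general loss does not have. We now replace it with two general properties of convex functions.

**Definition 4.1** *Let $s\ge2$ be real and put $p=\lceil s\rceil-1$. A function $h$ is* $(s,M)$-smooth *if*
$$\|\nabla^ph(x)-\nabla^ph(y)\|\le M\|x-y\|^{s-p}\quad\text{for all }x,y,$$
*where $\|A\|=\sup_{\|w\|\le1}|A[w,\dots,w]|$. A $C^2$ function $h$ is* $M$-quasi-self-concordant *[2] if $\nabla^2h(y)\preceq e^{M\|x-y\|}\nabla^2h(x)$ for all $x,y$.*

**Merging perturbations.** At a fixed point, many perturbations taken separately cost little more than their sum taken once. This is the only place where we use higher-order smoothness.

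**Lemma 4.1** *Split a test sequence into $k\ge2$ groups with signed sums $U_1,\dots,U_k$, and let $U=\sum_iU_i$. For convex $h$, any $x$ and $\rho>0$,*
$$\sum_{i=1}^kS_h(x,\rho U_i)\le\kappa\big(S_h(x,\rho U)+k\zeta\big)$$
*in each of the following cases.*

*(a) $h$ is $(s,M)$-smooth. Then $\kappa=p^2$ and $\zeta=2M\big(2\rho\sqrt{s+\log n}\big)^s$.*

*(b) $h$ is $M$-quasi-self-concordant and $3M\rho\sqrt{\log n}\le1$. Then $\kappa=9$ and $\zeta=0$.*

**Moving curvature to an earlier point.** To merge perturbations, we must first bring them to a common point $c$. Convexity bounds the curvature at $y$ by the curvature at $c$, provided the loss is still small slightly beyond $y$ on the ray from $c$. We enforce this by changing the objective. For an integer $J\ge2$, the *radial average* of $h$ about $c$ is
$$(\mathcal A_ch)(y)=\sum_{i=1}^J\pi_i\,h\big(c+\lambda_i(y-c)\big),\qquad\lambda_i=(1-1/J)^{J-i},\quad\pi_i=\frac{2^{-i}}{1-2^{-J}}.\tag{6}$$
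Every $\lambda_i$ lies in $[1/3,1]$. Hence $\mathcal A_c$ preserves convexity, $L$-smoothness and both properties in Definition 4.1.

**Lemma 4.2** *Let $h$ be convex and $L$-smooth, let $\|c\|,\|y\|\le R$, and put $F=\mathcal A_ch$. Suppose that $F(y)\le F(c)$, and that $h(c+\lambda_i(y-c))\ge h(c)-m$ for $1\le i\le J$, where $m\ge0$. Then for every symmetric $W$,*
$$S_F(y,W)\le\frac1JS_h(c,JW)+3m+16LR^22^{-J}.$$

We apply these two lemmas alternately along a tree. Fix a depth $D\ge2$ and set
$$k=2^D,\qquad N=k^D,\qquad J=3D^2,\qquad\tau=1/N.$$

**Algorithm 2.** The call $\mathrm{Descend}(j,h,c)$ works as follows.

- If $j=0$, take the step (4) on $h$ from $c$. Return whichever of $c$ and the new point has the smaller value of $h$.
- If $j\ge1$, set $F=\mathcal A_ch$ and $a_0=c$. For $l=1,\dots,k$, let $a_l=\mathrm{Descend}(j-1,F,a_{l-1})$. Return the minimizer of $h$ among the $kJ$ points $c+\lambda_i(a_l-c)$.

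A *phase* from $x$ is the call $\mathrm{Descend}(D,f,x)$. All of its $N$ steps share one fresh learner, so momentum survives the changes of objective. Outside vector geometries we use $\mathcal E=2LR$, which is valid because $\|e_t\|_\star\le2LR/N$.

**Lemma 4.3** *Suppose that $f$ satisfies case (a) or (b) of Lemma 4.1 at the scale $\rho=2CJ^DR/N$, with $\kappa\le J$. A phase that starts with error $\Delta$ lowers $f$ by some $m\ge0$ satisfying*
$$3^{-D}\Delta\le4kDm+(5+2\log n)L\rho^2+2N\zeta .$$

The factors $k$, $3^D$ and $J^D$ are all $N^{o(1)}$. Repeating phases therefore gives our main result.

**Theorem 4.1** *There is a deterministic algorithm that takes $R$ and $T\ge3$ as input (and $L$, outside vector geometries), makes at most $T$ queries, and returns a point $\hat x$ of the ball with the following guarantees. Put*
$$\chi=\exp\big(c_0\sqrt{\log T}\,\log\log T\big),\qquad\bar R=R\log^{3/2}n,$$
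*or $\bar R=R\log^{1/2}n$ in a vector geometry.*

*(a) If $f$ is $(s,M)$-smooth, then, with $c_0$ depending only on $s$,*
$$\boxed{f(\hat x)-f^\star\le\chi\left(\frac{L\bar R^2}{T^2}+\frac{M\bar R^s}{T^{s-1}}\right)}$$

*(b) If $f$ is $M$-quasi-self-concordant and $T\ge\chi M\bar R$, then $f(\hat x)-f^\star\le\chi L\bar R^2/T^2$, with $c_0$ absolute.*

The algorithm is told neither $s$ nor $M$. The next theorem shows that it is nearly optimal for every order.

**Theorem 4.2** *Let $T\ge3$ and $\sum_b\min(d_b,d_b')\ge2T(T+2)$. For every deterministic algorithm making $T$ queries, there is a convex, $L$-smooth and $(s,M)$-smooth function on which its error is at least*
$$c_s\left(\frac{LR^2}{T^2}+\min\left\{\frac{LR^2}{T\log T},\ \frac{MR^s}{(T\log T)^{s-1}}\right\}\right),$$
*where $c_s>0$ depends only on $s$.*

Every $L$-smooth function is $(2,L)$-smooth. Applying Theorem 4.1(a) at orders $2$ and $s$ gives the following.

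**Corollary 4.1** *Fix $s\ge2$. In the dimensions of Theorem 4.2, with $\log n=T^{o(1)}$, the deterministic minimax error is*
$$T^{\pm o(1)}\left(\frac{LR^2}{T^2}+\min\left\{\frac{LR^2}{T},\ \frac{MR^s}{T^{s-1}}\right\}\right).$$

Higher orders also improve the exponent of $\varepsilon$ for nonsmooth objectives, such as the worst loss over several groups of data.

**Corollary 4.2** *Fix an integer $s\ge2$. Let $f_1,\dots,f_G$, with $G\ge2$, be convex $C^s$ functions whose derivatives of orders $1,\dots,s$ have norm at most one. Then $\max_if_i$ can be minimized over the unit ball to accuracy $\varepsilon\le1$ in*
$$\big(\varepsilon^{-s/(s-1)}\log G\,\log^3n\big)^{1+o(1)}$$
*rounds. Each round evaluates the $f_i$, and one convex combination of their gradients, at one point.*

The exponent tends to $1$ as $s$ grows. Smoothing followed by steepest descent gives exponent $2$, and area convexity gives exponent $1$ when the $f_i$ are affine and the norm is $\ell_\infty$ [10, 18].

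## 5. Related Works

Kunstner et al. [13] traced the advantage of Adam to heavy-tailed class imbalance. Yadav et al. [22] and Benhaim et al. [3] analyze sign descent on Zipfian softmax unigram and bigram models. Accelerated adaptive methods [7, 12, 21] assume one structured matrix that bounds the curvature everywhere.

The closest work to Theorem 4.1 is that of Contreras et al. [4]. They obtain the rate $MR^s/T^{s-1}$ with an oracle of order $\lceil s\rceil-1$, and they prove it nearly optimal among local oracles in $\ell_\infty$. Our lower bounds adapt the ideas of [4, 8] and Nesterov's chain [14] so that both smoothness constraints hold at once. Other routes to acceleration in $\ell_\infty$ use explicit problem structure, such as matrix scaling [1] or the entrywise absolute value of a payoff matrix [9, 10, 18].

Several of our tools are borrowed:

- Lemma 2.1(a) is a standard optimistic, scale-free AdaGrad bound [6, 16, 17].
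- Lemma 2.1(b) is a two-sided matrix version of the update in [7], and its logarithmic estimate is analogous to one in [21].
- Lemma 2.2 builds on optimistic online-to-batch conversion [5, 11].
- The dyadic step in Lemma 3.2 is the Rademacher–Menshov argument.
- Lemma 4.1(a) carries over Nisan and Szegedy's bound on block sensitivity by approximate degree [15].

To our knowledge, radial averaging and the use of loss decrease to control curvature along a path are new.

## 6. Conclusion and Future Works

Large adaptive smoothness does not prevent acceleration on softmax losses. More generally, the only polynomial cost of $\ell_\infty$ or spectral geometry beyond Nesterov's rate is one that methods of every order must pay.

These results concern exact gradients of convex losses. They do not analyze Adam itself. Algorithm 2 is a query-complexity result: its overhead is large at practical horizons, and its matrix version needs weighted projections. It remains open to make $\chi$ polylogarithmic, to handle minibatch noise, and to decide whether Algorithm 1 needs its averaging step.

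## Appendix A. Proofs for the Preliminaries

### A.1. Proof of (1) and (2)

Let $a\in\mathbb R^K$ and $v$ be unit vectors. In each block, $|\sum_ta_tu_tv|\le(\sum_t|u_tv|^2)^{1/2}\le1$. Thus $\|\sum_ta_tu_t\|\le1$. This gives (1), and also $\|u_t\|\le1$.

For symmetric matrices $H_t$, Tropp [19] proves
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_t\xi_tH_t\Big)\le\operatorname{tr}\exp\Big(\frac{\theta^2}2\sum_tH_t^2\Big).$$
Take $H_t$ to be the direct sum over blocks of $\begin{pmatrix}0&u_t\\u_t^\top&0\end{pmatrix}$. This matrix is $n\times n$ and $\sum_tH_t^2\preceq I$, so the first bound in (2) follows.

For the second, put $r=s+\log n$ and $\theta=\sqrt r$. The inequality $y^r\le(r/(e\theta))^re^{\theta y}$ gives
$$(\mathbb E\|U\|^s)^{1/s}\le(\mathbb E\|U\|^r)^{1/r}\le\sqrt{r/e}\;n^{1/r}\le2\sqrt r.\qquad∎$$

### A.2. Proof of Lemma 2.1

**Part (a).** Both sides are sums over blocks, so consider one block. Define
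$$\Phi_\nu(G)=\max_{|z|\le1}\big\{\langle G,z\rangle-\nu|z|^2/2\big\}.$$
This function is convex and $1$-Lipschitz in $G$, is $(1/\nu)$-smooth when $\nu>0$, and is nonincreasing in $\nu$. The vector $-z_t$ is a subgradient of $\Phi_{\nu_{t-1}}$ at $\mu_t$.

Let $G_t=\sum_{r\le t}g_r=\mu_t+e_t$ and $\eta_t=\min\{|e_t|^2/(2\nu_{t-1}),\,2|e_t|\}$, where the first entry is omitted if $\nu_{t-1}=0$. Then
$$\Phi_{\nu_t}(G_t)\le\Phi_{\nu_{t-1}}(\mu_t)-\langle e_t,z_t\rangle+\eta_t\le\Phi_{\nu_{t-1}}(G_{t-1})-\langle g_t,z_t\rangle+\eta_t .$$
Since $\nu_t+\nu_{t-1}\le3\max\{2\nu_{t-1},|e_t|/2\}$, we have $\eta_t\le3(\nu_t-\nu_{t-1})$. Summing over $t$ and using $|G_K|\le\Phi_{\nu_K}(G_K)+\nu_K/2$ yields
$$\sum_t\langle g_t,z_t\rangle+|G_K|\le\tfrac72\nu_K .$$
The claim follows with $u_t=e_t/\nu_K$.

**Part (b).** Put $\gamma=\mathcal E/(nK)$. Each block keeps a left matrix $X_t$ and a right matrix $Y_t$, both initialized to $\gamma I$. Define
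$$|z|_t^2=\sum_b\big(\operatorname{tr}(z^\top X_tz)+\operatorname{tr}(zY_tz^\top)\big),\qquad\Theta_t=\sum_b(\operatorname{tr}X_t+\operatorname{tr}Y_t).$$
Starting from $w_0=0$, the learner computes
$$z_t=\arg\min_{\|z\|\le1}\ \langle\hat g_t,z\rangle+\tfrac12|z-w_{t-1}|_{t-1}^2,\qquad w_t=\arg\min_{\|z\|\le1}\ \langle g_t,z\rangle+\tfrac12|z-w_{t-1}|_{t-1}^2 .$$
With $v_t=z_t-w_t$, it then updates each block by
$$X_t=X_{t-1}+\tfrac18X_{t-1}^{1/2}v_tv_t^\top X_{t-1}^{1/2},\qquad Y_t=Y_{t-1}+\tfrac18Y_{t-1}^{1/2}v_t^\top v_tY_{t-1}^{1/2}.$$

Add the optimality condition of $w_t$, tested at $z$, to that of $z_t$, tested at $w_t$. This gives
$$\langle g_t,z_t-z\rangle\le\langle e_t,v_t\rangle-\tfrac12|v_t|_{t-1}^2+\tfrac12|z-w_{t-1}|_{t-1}^2-\tfrac12|z-w_t|_{t-1}^2 .$$
We also have
$$|v_t|_{t-1}^2=8(\Theta_t-\Theta_{t-1}),\qquad|z|_0^2\le\Theta_0,\qquad|z-w_t|_t^2-|z-w_t|_{t-1}^2\le4(\Theta_t-\Theta_{t-1}).$$
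The regret is therefore at most
$$\tfrac52\Theta_0-2\Theta_K+\sum_t\langle e_t,v_t\rangle,\qquad\Theta_0=\mathcal E/K .$$
The last sum is at most $2\mathcal E$. So if $\Theta_K\ge\mathcal E$, the claim holds with $u_t=0$.

Suppose instead that $\Theta_K<\mathcal E$. We show that $u_t=v_t/C$ is a test sequence. Divide all $X_t$ by $\gamma$, so that $I=X_0\preceq X_t\preceq\Gamma I$ with $\Gamma=nK$. Put $Z_t=X_t-X_{t-1}$, and note that $Z_t\preceq X_{t-1}/2$.

For $0\preceq A\preceq I/2$ we have $A\preceq\frac32(I-(I+A)^{-1})$. Apply this to $A=(X_{t-1}+r)^{-1/2}Z_t(X_{t-1}+r)^{-1/2}$, where $r>0$, to obtain
$$(X_{t-1}+r)^{-1}Z_t(X_{t-1}+r)^{-1}\preceq\tfrac32\big((X_{t-1}+r)^{-1}-(X_t+r)^{-1}\big).$$
The right side telescopes to at most
$$\tfrac32\Big(\frac1{1+r}-\frac1{\Gamma+r}\Big)I\preceq\tfrac32\min\{1,\,1/r,\,\Gamma/r^2\}\,I .$$
Now use the identities
$$v_tv_t^\top=8X_{t-1}^{-1/2}Z_tX_{t-1}^{-1/2},\qquad X^{-1/2}=\frac1\pi\int_0^\infty(X+r)^{-1}r^{-1/2}\,dr.$$
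For a unit vector $a$, Minkowski's inequality gives
$$\Big(\sum_t|v_t^\top a|^2\Big)^{1/2}\le\frac{\sqrt{12}}\pi\int_0^\infty\sqrt{\frac{\min\{1,1/r,\Gamma/r^2\}}r}\,dr=\frac{\sqrt{12}}\pi(4+\log\Gamma)\le C.$$
The same argument with $Y_t$ bounds $\sum_tv_t^\top v_t$. ∎

### A.3. Proof of Lemma 2.2

Drop the index $t$ and write $B_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$. We have $\tau(Rz-x_\star)=(1-\tau)(y-c)+\tau(y-x_\star)$. Convexity and $\tau\le1/2$ then give
$$\tau\langle g,Rz-x_\star\rangle\ge h(y)-h(c)+\tau\big(h(c)-h(x_\star)\big)+\tfrac12B_h(c,y).$$
By Lemma 2.1, the left sides sum to at most $\tau R\delta+\frac12\sum_t\langle e_t,w_t\rangle$, where now $w_t=2C\tau Ru_t$. Finally,
$$\langle e,w\rangle=B_h(c+w,c)+B_h(c,y)-B_h(c+w,y)\le2S_h(c,\xi w)+B_h(c,y).$$
The terms $B_h(c,y)$ cancel, and the lemma follows. ∎

## Appendix B. Proofs for Softmax Models

### B.1. Proof of Lemma 3.1

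Let $\alpha_{ik}$ be row $k$ of $A_i$, so that $\|\alpha_{ik}\|_\star\le1$. Up to an affine function, $f$ is a weighted sum of log-sum-exp functions. For $\|w\|\le1$, the bound $\log a\le a-1$ gives
$$S_f(x,\xi w)\le\sum_{i,k}q_x(i,k)\big(\cosh\langle\alpha_{ik},w\rangle-1\big)\le\sum_{i,k}q_x(i,k)\langle\alpha_{ik},w\rangle^2 .$$
Put $w=\rho u_t$, bound each probability by its maximum over time, and sum over $t$ using (1). ∎

### B.2. Proof of Lemma 3.2

Direct substitution gives
$$f\Big(\frac{x+y}2\Big)=\frac{f(x)+f(y)}2+\sum_i\omega_i\log\sum_k\sqrt{\sigma(A_ix+b_i)_k\,\sigma(A_iy+b_i)_k}.$$
Using $\log a\le a-1$ again, with square roots taken entrywise,
$$\big|\sqrt{q_x}-\sqrt{q_y}\big|^2\le f(x)+f(y)-2f\Big(\frac{x+y}2\Big).\tag{7}$$

The values $f(x_t)$ are nonincreasing. Fix $t$, and let
$$\psi(a)=f(x_{t^-})-f\big(x_{t^-}+a(x'-x_{t^-})\big).$$
This function is concave, with $\psi(0)=0$ and $\psi(1)\ge0$. The iterate $x_t$ corresponds to some $a\in\{1,\frac12\}$.

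- If $a=1$, then $\psi(\frac12)\le\psi(1)$ by the choice of $x_t$.
- If $a=\frac12$, then $\psi(\frac12)\ge\frac23\psi(\frac14)+\frac13\psi(1)$ by concavity.

In both cases $\psi(a/2)\le\frac32\psi(a)$. Write $r_t=\sqrt{q_{x_t}}$. Then (7) gives
$$|r_t-r_{t^-}|^2\le2\psi(a/2)-\psi(a)\le2\big(f(x_{t^-})-f(x_t)\big).$$

Let $\ell=\log_2(8N)$. For $0\le j<\ell$, let $V_j$ be the entrywise square root of $\sum(r_t-r_{t^-})^2$, where the sum runs over $t<8N$ with $t-t^-=2^j$. The intervals $(t^-,t]$ in this sum are disjoint, so $|V_j|^2\le2m$.

The chain $t,t^-,(t^-)^-,\dots,0$ uses each $j$ at most once. Hence $r_t\le r_0+\sum_jV_j$ entrywise for all $t<8N$. It follows that $\sqrt\Lambda\le1+\ell\sqrt{2m}$, and so $\Lambda\le2+4m\ell^2$. ∎

### B.3. Proof of Theorem 3.1

**Upper bound.** Let $N_0$ be the least power of two with $N_0\ge14R\log_2(8N_0)$, so that $N_0=O(R\log(2R))$. Consider a phase with $N\ge N_0$, initial error $\Delta$ and final error $\Delta'=\Delta-m$. Put $\rho_N=7R/N$. Then $2\rho_N\log_2(8N)\le1$, and Lemmas 2.2, 3.1 and 3.2 give
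$$8\Delta'\le m+\rho_N^2\big(2+4m\log_2^2(8N)\big)\le2m+2\rho_N^2 .$$
Thus $\Delta'\le(\Delta+\rho_N^2)/5$.

From $x_{\rm init}$, run $\log_2N_0$ phases with $N=N_0$. The error is then at most $R^2/(2N_0^2)+\rho_{N_0}^2/4\le\rho_{N_0}^2$. After that, double $N$ before each phase. Since $\Delta\le4\rho_N^2$ implies $\Delta'\le\rho_N^2$, we may stop once $7R/N\le\sqrt\varepsilon$. The total number of queries is $O(N_0\log N_0+R/\sqrt\varepsilon)$.

**Lower bound.** Divide $2T(T+2)$ coordinates into $2T$ groups of size $T+2$. Let $v_j$ be supported on group $j$ with $\|v_j\|_1=1$, and set $v_{2T+1}=0$. With $a=R/(4T)$ and $\varphi=\log\cosh$, define
$$f(x)=\frac1{2T}\sum_{j=1}^{2T}B_\varphi\big(l_j(x),a\big),\qquad l_j(x)=\tfrac12\langle v_j-v_{j+1},x\rangle.\tag{8}$$
This is a softmax model, because $B_\varphi(l,a)=\mathrm{KL}(\sigma(a,-a)\,\|\,\sigma(l,-l))$ and $|l_j(x)|\le\|x\|_\infty$. Some point of the ball has $\langle v_j,x\rangle=2a(2T+1-j)$ for all $j$, so $f^\star=0$. The gradient is
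$$\nabla f(x)=\frac1{4T}\Big(\sum_j\varphi'(l_j(x))(v_j-v_{j+1})-\varphi'(a)v_1\Big).$$

When query $t$ is made, choose $v_t$ orthogonal to the first $t$ queries. At the end, choose the remaining $v_j$ orthogonal to all queries and to the output. The group size makes these choices possible.

At query $t$ we have $l_j=0$ for all $j\ge t$. The answer therefore depends only on $v_1,\dots,v_t$, and the construction is consistent. At the output, $l_j=0$ for all $j>T$. Since $\varphi''\ge0.4$ on $[0,1]$, the error is at least
$$\tfrac12B_\varphi(0,a)\ge\frac{a^2}{10}=\frac{R^2}{160T^2}.\qquad∎$$

## Appendix C. Proofs for Every Order of Smoothness

### C.1. Proof of Lemma 4.1

**Part (a).** For $\beta\in\{0,1\}^k$, let $\Psi(\beta)=S_h(x,\rho\sum_i\beta_iU_i)$. The $U_i$ are independent and centered. Jensen's inequality therefore gives
$$0\le\Psi(\beta)\le\Psi(\mathbf 1),\qquad\mathbb E\Big\|\sum_i\beta_iU_i\Big\|^s\le\mathbb E\|U\|^s .$$
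Define $\tilde\Psi$ in the same way, with $h$ replaced by its Taylor polynomial of degree $p$ at $x$. Then $\tilde\Psi$ is a polynomial of degree at most $p$ in $\beta$, and $\tilde\Psi(0)=0$. The Taylor error at $x+w$ is at most $M\|w\|^s$. By (2), it follows that $|\Psi-\tilde\Psi|\le\zeta/2$ on $\{0,1\}^k$.

Let $Q(a)$ be the mean of $\tilde\Psi(\beta)$ when the $\beta_i$ are independent Bernoulli variables with mean $a$. This is a polynomial of degree at most $p$. On $[0,1]$, its values lie in an interval of length $\Psi(\mathbf 1)+\zeta$.

Markov's inequality for polynomials states that $\max|P'|\le p^2\max|P|$ on $[-1,1]$ whenever $\deg P\le p$. After centering and rescaling, it gives $Q'(0)\le p^2(\Psi(\mathbf 1)+\zeta)$.

On the other hand, $Q'(0)$ is the sum of $\tilde\Psi$ over the $k$ standard basis vectors. Hence
$$\sum_iS_h(x,\rho U_i)\le p^2\big(\Psi(\mathbf 1)+\zeta\big)+k\zeta/2\le p^2\big(\Psi(\mathbf 1)+k\zeta\big).$$

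**Part (b).** Let $W$ be $\rho U$ or one of the $\rho U_i$, and put $Z=\nabla^2h(x)[W,W]$. Expanding the signs gives $\mathbb EZ^2\le3(\mathbb EZ)^2$.

Apply (2) with $\theta=\sqrt{2\log n}$, which is at least $2M\rho$. By Jensen's inequality, $\mathbb Ee^{2M\|W\|}\le e^{2M\rho\theta}\le e$. Two applications of Cauchy–Schwarz now give
$$\mathbb E\big[e^{M\|W\|}Z\big]\le3\,\mathbb EZ,\qquad(\mathbb EZ)^2\le\mathbb E\big[e^{M\|W\|}Z\big]\,\mathbb E\big[e^{-M\|W\|}Z\big].$$
Quasi-self-concordance places $B_h(x+W,x)$ between $\frac12e^{-M\|W\|}Z$ and $\frac12e^{M\|W\|}Z$. Therefore
$$\tfrac16\mathbb EZ\le S_h(x,W)\le\tfrac32\mathbb EZ .$$
Since $\mathbb EZ$ is additive over the groups, the claim follows with $\kappa=9$. ∎

### C.2. Proof of Lemma 4.2

Subtract a constant so that $h(c)=F(c)=0$. Put $\phi(\lambda)=h(c+\lambda(y-c))$ and $\lambda_{J+1}=(1-1/J)^{-1}\le2$.

Since $F(y)\le0$, some $\phi(\lambda_i)$ is nonpositive, and so $\phi'(0)\le0$. Smoothness then gives $\phi(\lambda_{J+1})\le8LR^2$.

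Let $y^+=c+\lambda_{J+1}(y-c)$, so that $F(y^+)=\sum_{i=1}^J\pi_i\phi(\lambda_{i+1})$. We have $\pi_i=2\pi_{i+1}$ for $i<J$, and $\phi(\lambda_i)+m\ge0$ for $i\le J$. Hence
$$F(y^+)+m\le2\big(F(y)+m\big)+\pi_J(8LR^2+m).$$
As $\pi_J\le2^{1-J}$, this gives $F(y^+)\le2m+16LR^22^{-J}$.

Next write $y+W=\frac1J(c+JW)+(1-\frac1J)y^+$. Convexity of $F$ and the bound $F(y)\ge-m$ give
$$S_F(y,W)\le\tfrac1JS_F(c,JW)+3m+16LR^22^{-J}.$$
Finally, $S_F(c,JW)=\sum_i\pi_iS_h(c,\lambda_iJW)\le S_h(c,JW)$, by convexity and $\lambda_i\le1$. ∎

### C.3. Proof of Lemma 4.3

The calls form a $k$-ary tree of depth $D$, and all their starting points lie in the ball. For a call $v$, let $h_v$ be its objective and $c_v$ its starting point. Let $m_v$ be the amount by which it lowers $h_v$, and put $\Delta_v=h_v(c_v)-h_v(x_\star)$.

**Step 1: Decreases add up.** Leaves have $m_v\ge0$. At an internal call, $F(a_k)$ is an average of values of $h_v$ at candidate outputs. Therefore
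$$m_v\ge F(a_0)-F(a_k)=\sum_{w\text{ child of }v}m_w\ge0 .$$
In particular, the $m_v$ on any one level sum to at most $m$.

**Step 2: The gap persists.** Let $\bar\lambda=\sum_i\pi_i\lambda_i\in[1/3,1]$. Convexity gives $F(x_\star)\le h_v(c_v)-\bar\lambda\Delta_v$, while Step 1 gives $F(a_l)\ge h_v(c_v)-m$. Thus each child $w$ of $v$ has $\Delta_w\ge\bar\lambda\Delta_v-m$. Every leaf then has gap at least $3^{-D}\Delta-Dm$.

Apply Lemma 2.2 to the $N$ leaves, and let $(u_t)$ be the resulting test sequence. Put $\rho_j=2CJ^jR/N$, so that $\rho_j\le\rho$. For a call $v$ at level $j$, let $U_v$ be the sum of $\xi_tu_t$ over its leaves, and define $S_v=S_{h_v}(c_v,\rho_jU_v)$. Since $\tau R\delta\le6LR^2/N^2$, we obtain
$$3^{-D}\Delta\le(D+1)m+\frac{6LR^2}{N^2}+\sum_{\text{leaves }v}S_v.\tag{9}$$

**Step 3: Curvature moves to the root.** Let $v$ be a call at level $j\ge1$. Each child $w$ starts at a point $a_l$ with $F(a_l)\le F(c_v)$. By the choice of the output of $v$, the remaining hypothesis of Lemma 4.2 holds with $m_v$; for $l=0$ it is trivial. Since $2^{-J}=N^{-3}$, that lemma gives
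$$S_w\le\tfrac1JS_{h_v}(c_v,\rho_jU_w)+3m_v+16LR^2/N^3 .$$
The function $h_v$ inherits the hypotheses on $f$. Sum over the children, and apply Lemma 4.1 together with $\kappa\le J$:
$$\sum_{w\text{ child of }v}S_w\le S_v+k\big(\zeta+3m_v+16LR^2/N^3\big).$$
Now sum over all internal calls. There are at most $2N$ calls other than the root, so
$$\sum_{\text{leaves }v}S_v\le S_{\rm root}+3kDm+2N\zeta+32LR^2/N^2 .$$
By smoothness and (2), $S_{\rm root}\le(4+2\log n)L\rho^2$. Substitute these bounds into (9). The lemma follows from $D+1\le kD$ and $38R^2/N^2\le\rho^2$. ∎

### C.4. Proof of Theorem 4.1

Evaluating an objective at level $j$ costs $J^{D-j}$ queries. A leaf makes two evaluations and an internal call makes $kJ$. One phase therefore costs at most $4NJ^D$ queries.

Starting from $x_{\rm init}$, run $P=8kD^33^D$ phases. The total cost is at most
$$T_D=1+4NJ^DP=2^{D^2}e^{O(D\log D)}.$$
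The algorithm uses the largest $D\ge2$ with $T_D\le T$. If there is none, it returns $x_{\rm init}$.

Phases never increase $f$. So for $T$ below any constant depending on $s$, the theorem follows from the initial error by enlarging $c_0$. We may therefore assume that $D$ exists and that $J\ge\kappa$.

Let $\eta=3^D\big((5+2\log n)L\rho^2+2N\zeta\big)$. Under the hypothesis of Lemma 4.3, each phase takes the error from $\Delta$ to some $\Delta'$ with
$$\Delta'-\eta\le\Big(1-\frac1{4kD3^D}\Big)(\Delta-\eta).$$
After $P$ phases, the error is at most $\eta+e^{-2D^2}LR^2\le\eta+LR^2/N^2$.

Since $2^{D^2}\le T<T_{D+1}$, each of $T/N$, $J^D$ and $3^D$ is $\exp(O(\sqrt{\log T}\log\log T))$. Also $C=O(D^2\log n)$, and $C=7/2$ in a vector geometry. Hence
$$\rho\sqrt{\log n}\le\exp\big(O(\sqrt{\log T}\log\log T)\big)\,\bar R/T .$$
Substituting $\zeta=2M(2\rho\sqrt{s+\log n})^s$ and using $N\le T$ proves (a). In (b), the assumption on $T$ ensures $3M\rho\sqrt{\log n}\le1$, so Lemma 4.3 applies with $\zeta=0$. ∎

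### C.5. Proof of Theorem 4.2

Extracting diagonal entries maps the unit ball of $E$ onto that of $\ell_\infty^{2T(T+2)}$. It therefore suffices to work in $\ell_\infty$, and to prove each of the two terms separately.

**The first term.** Use (8) with $\varphi(l)=Ll^2/2$. The resulting quadratic is $L$-smooth, and it is $(s,0)$-smooth for $s>2$. The argument of B.3 gives error at least $LR^2/(64T^2)$.

If $s=2$, the two smoothness conditions are the same condition with constants $L$ and $M$. In this case we normalize $L\le M$ throughout Theorem 4.2 and Corollary 4.1, replacing $L$ by $\min\{L,M\}$, and the same quadratic applies.

**The second term.** Let $k=\lceil\log_2(T+1)\rceil+p+3$. For $v\in\mathbb R^{T+1}$, define $g(v)$ as the unique solution of
$$\sum_j\big(v_j-g(v)\big)_+^k=1.\tag{10}$$
The epigraph of $g$ is convex, and $g$ is $C^{k-1}$ by the implicit function theorem. Moreover, $\max v-1\le g(v)\le\max v$. Thus coordinates below $\max v-1$ have no effect on $g$ in a neighborhood of $v$.

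We claim that $\|\nabla^ig\|\le C_ik^{i-1}$ for $1\le i\le p+1$. Put $H_b=\sum_j(v_j-g(v))_+^{k-b}$. Then $H_1\ge1$, and Hölder's inequality gives $H_b\le(T+1)^{b/k}\le2^b$.

Differentiate (10) along a direction $w$ with $\|w\|_\infty\le1$. One differentiation gives $|g'|\le1$. After $i$ differentiations, Faà di Bruno's formula expresses $kH_1g^{(i)}$ as a sum over partitions of $\{1,\dots,i\}$ into $b\ge2$ parts. By induction, each term is at most $k^bH_b\cdot O_i(k^{i-b})=O_i(k^i)$. This proves the claim.

Put $r=R/(4T+6)$ and consider
$$f(x)=\beta r\,g(v),\qquad v_j=\xi_jx_{i_j}/r-2j\quad(1\le j\le T+1),$$
where the signs $\xi_j$ and distinct coordinates $i_j$ are chosen below. The claim gives $\|\nabla^if\|\le C_i\beta(k/r)^{i-1}$. Interpolating between $i=p$ and $i=p+1$ shows that $f$ is $(s,O_s(\beta(k/r)^{s-1}))$-smooth. Both smoothness constraints therefore hold for
$$\beta=c_s'\min\{Lr/k,\ M(r/k)^{s-1}\}$$
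with a small constant $c_s'>0$.

Treat the output as query $T+1$. At query $t$, let $i_t$ be the unused coordinate of largest absolute value, and let $\xi_t$ be its sign. At that point $v_j\le v_t-2$ for all $j>t$, whatever the later choices are. The answers are therefore consistent.

At the output, $f\ge-\beta r(2T+3)=-\beta R/2$. At the point with $x_{i_j}=-R\xi_j$ for all $j$, we have $f\le-\beta R$. The error is thus at least $\beta R/2$, which gives the second term. ∎

### C.6. Proof of Corollary 4.2

Let $\mu=\varepsilon/(2\log G)\le1$ and $f=\mu\log\sum_ie^{f_i/\mu}$. Then $f$ is convex, and $0\le f-\max_if_i\le\varepsilon/2$.

The derivatives of log-sum-exp are joint cumulants under the softmax distribution. Their $\ell_\infty$ norms are therefore bounded by constants that depend only on the order. By the chain rule, $\|\nabla^if\|=O_s(\mu^{1-i})$ for $1\le i\le s$.

Apply Theorem 4.1(a) with $R=1$, $L=O_s(1/\mu)$ and $M=O_s(\mu^{1-s})$. The error is
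$$O_s\left(\chi\left(\frac{\log^3n}{\mu T^2}+\frac{\log^{3s/2}n}{(\mu T)^{s-1}}\right)\right),$$
which is at most $\varepsilon/2$ for the stated $T$. ∎
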